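\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tK}{\tilde{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the Key Rate Needed to Hide Symbols\\ in an Unparsed Real--Time Bitstream}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite memoryless source is sent in real time at a rate equal to its Huffman length $L(X)$, and an eavesdropper obtains the bitstream without the codeword boundaries. Kaspi and Merhav showed that hiding each source symbol takes key rate $L(X)$ if the encoder obeys a Markov constraint on old key bits. We ask what an unrestricted encoder needs. We show that the Huffman redundancy $L(X)-H(X)$ is always enough, even for hiding a window of $o(t)$ symbols at every time $t$. When the Huffman codeword lengths are unique and the window length tends to infinity, this key rate is optimal. For hiding single symbols, the optimal key rate of a binary source is exactly $1-H(X)$, and that of a source with unique Huffman lengths is zero if and only if the source is dyadic. The converses depend on secrecy being exact in the limit: for windows of fixed length, an arbitrarily small permitted leak brings the key rate down to zero.
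\end{abstract}

\section{Introduction}
An encoder, Alice, describes a discrete memoryless source (DMS) to a decoder, Bob, without loss and without delay. The two share a secret key. An eavesdropper, Eve, obtains the concatenation of the codewords, but is not told where one ends and the next begins.

This is the second real--time model of Kaspi and Merhav \cite{KM12}. They call a system secure if Eve's posterior distribution of each source symbol converges to the prior as the transmission grows. They proved that a Huffman code followed by a one--time pad is optimal, so that the coding rate and the key rate both equal the Huffman length $L(X)$. Their converse covers encoders for which the past key bits, added to the bitstream, say nothing more about the current symbol. The journal version \cite{KM15} weakens this Markov constraint to an asymptotic one and reaches the same conclusion.

We ask how much of the pad is really needed. Suppose that Alice keeps the coding rate at $L(X)$ and is otherwise unrestricted. One might expect her to need almost no key. If she inserts a few dummy codewords at secret places, Eve no longer knows where a given symbol is, even when nothing is encrypted. Can ignorance of the parsing take the place of encryption?

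Work on block codes also suggests that little key is needed. Shannon \cite{Shannon} showed that hiding the whole source takes key rate $H(X)$, and Ho et al.\ \cite{Ho} studied how far key consumption can be reduced toward this value by recycling unused key. Weaker goals cost much less. Calmon et al.\ \cite{Calmon} introduced symbol secrecy and used MDS codes with short keys to hide all small sets of symbols of a uniform source. Rassouli, Rosas and G\"und\"uz \cite{RRG} showed that nearly all the entropy of a data set can typically be disclosed while each sample remains perfectly private. Schieler and Cuff \cite{SC} showed that a negligible key forces maximal distortion on an eavesdropper. None of these works requires instantaneous coding at the Huffman rate.

We show that under this requirement the relevant quantity is the redundancy $L(X)-H(X)$, which is less than one bit. A key of this rate suffices for every finite DMS, and it hides even a window of $o(t)$ symbols at every time $t$. For a binary source with probabilities $(0.4,0.6)$, it reduces the key rate of \cite{KM12} from $1$ to about $0.029$.

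Our converses apply to all encoders of rate $L(X)$, provided that the source has a unique set of Huffman lengths. If the window length tends to infinity, however slowly, the key rate cannot be below $L(X)-H(X)$. Under the single--symbol criterion of \cite{KM12}, the same bound holds for binary sources, and a positive bound holds for all non--dyadic sources with unique lengths. We do not determine the exact single--symbol key rate of non--dyadic sources on larger alphabets. In contrast, dummy codewords alone make the leak about any fixed number of symbols as small as we please at zero key rate. Thus, for non--dyadic sources with unique lengths, hiding the parsing replaces encryption up to any tolerance, but not exactly.

The direct part is assembled from known tools. It turns past plaintext into key, as an autokey cipher does, using Elias's extractor \cite{Elias} and a linear resilient function \cite{OW,Chor}. That the key is used up at the rate of the redundancy is familiar from Shannon's unicity analysis \cite{Shannon}. The main work is in the converses. We reweight Eve's posterior in favor of the parsings that have advanced furthest into the source. Such parsings may be extremely unlikely, but exact secrecy must hold for them too, and few parsings lie ahead of them to provide cover.

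Section \ref{Sec:Windows} defines the model and treats windows. Section \ref{Sec:Single} treats single symbols and approximate secrecy.

\section{Real--Time Secrecy of Windows}\label{Sec:Windows}
Logarithms are to base 2. We write $x_i^j=(x_i,\ldots,x_j)$, $x^j=x_1^j$, and $x_A=(x_t)_{t\in A}$. The source $X_1,X_2,\ldots$ is i.i.d.\ on a finite alphabet $\calX$, with $|\calX|\ge2$ and $P(x)>0$ for all $x$. Its entropy is $H=H(X)$. Its Huffman length $L=L(X)$ is the minimum of $\sum_xP(x)l(x)$ over integer length functions that satisfy Kraft's inequality. From now on $l$ denotes a minimizer, so $\sum_x2^{-l(x)}=1$. The source is \emph{dyadic} if $L=H$. It has \emph{unique lengths} if the minimizer is unique. This holds for all binary sources, for all dyadic sources, and for all $P$ outside a finite union of hyperplanes.

The key $U=(u_1,u_2,\ldots)$ consists of independent fair bits, and Alice also has private randomness $V$. The source, $U$ and $V$ are independent. By the end of stage $t$ Alice has read $K^t=u^{m_t}$. Here $m_t$ is nondecreasing, and whether $m_t=m$ is decided by $(X^t,V,u^m)$. At stage $t$ she sends a binary string $Z_t=f_t(K^t,V,X^t)$. Let $B_t$ be the concatenation of $Z_1,\ldots,Z_t$, and let $N_t$ be its length. The code is instantaneous: given $(U,B_{t-1})$, the possible values of $Z_t$ form a prefix--free set, and each of them determines $X_t$ and $m_t$. The coding rate and the key rate are
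\[
R=\limsup_{n\to\infty}\frac{\bE N_n}{n},\qquad R_K=\limsup_{n\to\infty}\frac{\bE m_n}{n}.
\]
Every code has $R\ge L$. No Markov constraint is imposed.

A code \emph{hides} a finite set $A$ of stages if, for every $v$,
\begin{align}
P(X_A=v|B_n)\xrightarrow[n\to\infty]{}P(X_A=v)\quad\text{a.s.}\label{eq:hide}
\end{align}
The criterion of \cite{KM12} is that every singleton be hidden. A \emph{window} is a set of consecutive stages.

\begin{theorem}\label{Thm:Windows}
Let $k(t)$ be a nondecreasing sequence of positive integers with $k(t)=o(t)$.
\begin{itemize}
\item[(a)] Every source has a code with $R=L$ and $R_K=L-H$ that hides every finite set $A$ with $|A|\le k(\min A)$.
\item[(b)] If the source has unique lengths, there is a constant $C$, depending only on the source, such that every code with $R=L$ that hides all windows of length $w$ satisfies
\[
R_K\ \ge\ L-H-\frac{C\log(w+1)}{w}.
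\]
\item[(c)] If the source has unique lengths and $k(t)\to\infty$, the least key rate of a code with $R=L$ that hides $\{t,\ldots,t+k(t)-1\}$ for every $t$ is exactly $L-H$.
\end{itemize}
\end{theorem}

The converse shows that the bitstream must have almost full entropy, namely $L$ bits per source symbol. The source supplies $H$ of them. At the Huffman rate there is almost no room for private randomness, so the key must supply the rest.

\subsection{Converse}
Throughout the converse proofs, the source has unique lengths, $R=L$ and $R_K<\infty$. The letter $C$ denotes finite constants that depend only on the source and may change from line to line.

\subsubsection{Codes that operate at the Huffman rate}
Let $Y_1,Y_2,\ldots$ be the transmitted bits. Let $\tau_j=\max\{t:N_t\le j\}$ be the number of stages completed by the first $j$ bits, and let $\tX_i=X_{\tau_{i-1}+1}$ be the symbol to whose codeword bit $i$ belongs. Put
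\[
\calF_t=\sigma(U,B_t),\qquad \calG_j=\sigma(U,Y^j).
\]
Then $\tau_j$ is $\calG_j$--measurable, $X^t$ is $\calF_t$--measurable, and $X_{t+1}^\infty$ is independent of $\calF_t$.

Let $l_t(x)$ be the length of the shortest possible codeword for $x$ at stage $t$, given $\calF_{t-1}$. These lengths satisfy Kraft's inequality. Call the stage \emph{regular} if $l_t=l$. Since $l$ meets Kraft's inequality with equality, a regular stage uses a complete code with exactly one word per symbol. Call a bit \emph{good} if its stage is regular, and \emph{bad} otherwise. Whether bit $i$ is good is determined by $\calG_{i-1}$.

Fix an integer $\Lambda\ge(L+1)/\min_xP(x)$, which exceeds every $l(x)$. Put $l_t^*=\min\{l_t,\Lambda\}$ and $\mu_t=\sum_xP(x)l^*_t(x)$. Then $\mu_t=L$ at regular stages, and there is a $\delta>0$ such that
\begin{align}
\mu_t\ge L+\delta\quad\text{at irregular stages.}\label{eq:gap}
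\end{align}
Indeed, $\mu_t\ge L+1$ if some $l_t(x)\ge\Lambda$. Only finitely many other length functions exist, and $l$ is the only optimal one.

\begin{lemma}\label{Lem:Basic}
As $j\to\infty$, the expected number of bad bits in $Y^j$ is $o(j)$, and
\begin{align}
\bE\tau_j&\ge j/L-o(j),\label{eq:speed}\\
H(Y^j)&\le (H+R_K)\,j/L+o(j).\label{eq:keybound}
\end{align}
\end{lemma}
\begin{proof}
Let $e_t=\bE[\,|Z_t|\mid\calF_{t-1}]-L$. It is zero at regular stages and at least $\delta$ at the others, and $\sum_{t\le n}\bE e_t=o(n)$. Hence the total length $\Theta_n$ of the irregular stages up to $n$ satisfies
\[
\bE\Theta_n\le(1+L/\delta)\sum_{t\le n}\bE e_t=o(n).
\]
The first claim follows because $Y^j$ lies within the first $j$ stages. Also $|N_n-\sum_{t\le n}l(X_t)|\le\Lambda\Theta_n$, so $\bE|N_n-nL|=o(n)$. This gives \eqref{eq:speed}.

At a regular stage, $Z_t$ is determined by $\calF_{t-1}$ and $X_t$. At any stage, its conditional entropy is at most its expected length. Thus
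\begin{align}
H(B_n|U)\le nH+\bE\Theta_n=nH+o(n).\label{eq:givenkey}
\end{align}
Given $(X^n,V)$, the possible values of $K^n$ are prefix--free, so
\begin{align}
I(U;B_n,X^n,V)=I(U;B_n|X^n,V)\le H(K^n|X^n,V)\le\bE m_n.\label{eq:keyinfo}
\end{align}
Therefore $H(B_n)\le n(H+R_K)+o(n)$. Finally, $H(Y^j|B_n)\le\bE(j-N_n)_+=o(j)$ for $n=\lceil j/L\rceil$, which proves \eqref{eq:keybound}.
\end{proof}

We need two identities. Let $\sigma_i=(-1)^{Y_i}$ and $\rho(x)=2^{-l(x)}/P(x)$. The first is
\begin{align}
\bE[\rho(\tX_i)\sigma_i\,|\,\calG_{i-1}]=0\quad\text{when bit $i$ is good.}\label{eq:balance}
\end{align}
To see it, let $z$ be the part of the current codeword that precedes bit $i$. Given $\calG_{i-1}$, the distribution of $\tX_i$ is proportional to $P$ on the symbols whose words extend $z$. So the expectation is proportional to the Kraft sum of the words extending $z0$ minus that of the words extending $z1$. In a complete code these sums are equal.

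The second identity is the form in which secrecy is used. If all windows of length $w$ are hidden, then for all $s,j\ge0$ and $v\in\calX^w$,
\begin{align}
P(X_{s+1}^{s+w}=v,\ \tau_j\ge s\,|\,Y^j)=P(v)\,P(\tau_j\ge s\,|\,Y^j),\label{eq:secrecy}
\end{align}
where $P(v)=\prod_iP(v_i)$. Indeed, $Y^j$ is a function of $B_n$ for $n\ge j$, so \eqref{eq:hide} and bounded convergence show that $X_{s+1}^{s+w}$ is independent of $Y^j$. The event $\{Y^j=y,\ \tau_j<s\}$ is determined by $B_s$, so it too is independent of $X_{s+1}^{s+w}$. Subtracting gives \eqref{eq:secrecy}.

\subsubsection{A change of measure}
Fix $\lambda>0$ and an integer $r\ge1$. Define a probability measure $Q_j$ on the whole system by
\[
\frac{dQ_j}{dP}=\frac{2^{\lambda\tau_j}}{\zeta_j},\qquad\zeta_j=\bE[2^{\lambda\tau_j}|Y^j].
\]
This changes neither the distribution of $Y^j$ nor conditional distributions given $\calG_j$.

Let $J$ be uniform on $\{0,r,\ldots,(M-1)r\}$. We write $P$, $Q$ and $Q'$ for the joint distributions of $J$ and the system under which, given $J=j$, the system is distributed according to $P$, $Q_j$ and $Q_{j+r}$, respectively. All conditioning below includes $J$. The symbol $o(1)$ refers to $M\to\infty$ with $r$ and $\lambda$ fixed, and bounds that involve $C$ hold for all sufficiently large $M$.

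Write $Y^-=(J,Y^J)$ for Eve's past and $Y^+=Y_{J+1}^{J+r}$ for the next \emph{segment} of the stream. The pair $(Y^-,Y^+)$ has the same distribution under $Q'$ as under $P$, so
\begin{align}
H_{Q'}(Y^+|Y^-)=H_P(Y^+|Y^-)=H(Y^{Mr})/M.\label{eq:true}
\end{align}
Let $\beta$ be the number of bad bits in the segment, and put
\[
\Delta=\tau_{J+r}-\tau_J,\qquad T=\{t:J<N_{t-1}\le J+r\}=\{\tau_J+2,\ldots,\tau_J+\Delta+1\}.
\]
Every stage of $T$ but the last lies inside the segment. Every bit of the segment belongs to stage $\tau_J+1$ or to a stage of $T$.

The time $\tau_J+1$ is a stopping time for $(\calF_t)$, and $\{t\in T\}$ is determined by $\calF_{t-1}$. Hence a sum over $t\in T$ of bounded martingale differences is the final value of a martingale that starts from $\calF_{\tau_J+1}$ and has at most $r$ steps. This is true under $Q$ as well as $P$, because $dQ/dP$ is $\calF_{\tau_J+1}$--measurable.

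Let $d=D(Q'\|Q)$. Since $\zeta_j$ and $\zeta_{j+r}$ are functions of $Y^{j+r}$, their contributions to $d$ telescope. By Jensen's inequality and \eqref{eq:speed},
\begin{align}
d=\lambda\bE_{Q'}\Delta-\frac1M\bE\log\zeta_{Mr}\le\lambda\Big(\bE_{Q'}\Delta-\frac rL\Big)+o(1).\label{eq:d}
\end{align}
Write $\|f\|_Q=(\bE_Qf^2)^{1/2}$. Recall that $\int(\sqrt{dQ}-\sqrt{dQ'})^2\le d$. The triangle inequality and the Cauchy--Schwarz inequality therefore give, for bounded $f$,
\begin{align}
\big|\,\|f\|_Q-\|f\|_{Q'}\big|&\le\sqrt d\,\sup|f|,\label{eq:tr1}\\
|\bE_Qf-\bE_{Q'}f|&\le\sqrt d\,(\|f\|_Q+\|f\|_{Q'}).\label{eq:tr2}
\end{align}

The next lemma says that the reweighted parsings predict the stream almost as well as Eve does, and that they still use Huffman codes almost everywhere.

\begin{lemma}\label{Lem:Tilt}
If $\lambda=1/r$, then $d\le C/r$ and $\bE_Q\beta\le C$.
\end{lemma}
\begin{proof}
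Let $\Xi=\sum_{t\in T}(\mu_t-l_t^*(X_t))$, and let $q$ be the number of irregular stages in $T$. We count the bits of the segment in two ways, using \eqref{eq:gap}:
\begin{align*}
r&\ge\sum_{t\in T}l_t^*(X_t)-\Lambda\ \ge\ L\Delta+\delta q-\Xi-\Lambda,\\
r&\ge\beta+\sum_{t\in T\text{ regular}}l(X_t)-\Lambda\ \ge\ \beta+L\Delta-\Lambda q-\Xi-\Lambda.
\end{align*}
A convex combination eliminates $q$ and gives $L\Delta+c\beta\le r+\Lambda+\Xi$, where $c=\delta/(\Lambda+\delta)$.

By the Azuma--Hoeffding bound, $\bE_Qe^{\theta\Xi}\le e^{\theta^2\Lambda^2r/2}$ for all $\theta$. The variational formula for divergence then gives $\bE_{Q'}\Xi\le\Lambda\sqrt{2rd}$. Substituting in \eqref{eq:d},
\[
L\,rd+c\,\bE_{Q'}\beta\le\Lambda+\Lambda\sqrt{2rd}+o(1).
\]
Thus $rd\le C$ and $\bE_{Q'}\beta\le C$. Now apply \eqref{eq:tr1} to $f=\sqrt\beta\le\sqrt r$.
\end{proof}

\subsubsection{Proof of parts (b) and (c)}
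Take $r=w$ and $\lambda=1/w$. Let $\bar X=X_{\tau_J+1}^{\tau_J+w}$, a window that contains every symbol sent during the segment. We first show that under $Q$ the segment says little about $\bar X$. Condition all probabilities on $Y^-=(j,y^j)$. Then
\begin{align}
Q(\bar X=v,\,Y^+=y)&=\zeta_j^{-1}\sum_{s\ge0}2^{\lambda s}P(\tau_j=s,\ X_{s+1}^{s+w}=v,\ Y^+=y)\notag\\
&\le\zeta_j^{-1}\sum_{s\ge0}2^{\lambda s}P(\tau_{j+r}\ge s,\ X_{s+1}^{s+w}=v,\ Y^+=y)\notag\\
&=P(v)\,\zeta_j^{-1}\sum_{s\ge0}2^{\lambda s}P(\tau_{j+r}\ge s,\ Y^+=y)\label{eq:w1}\\
&\le\frac{2^{\lambda r}}{1-2^{-\lambda}}\,P(v)\,Q(Y^+=y).\label{eq:w2}
\end{align}
Here \eqref{eq:w1} is \eqref{eq:secrecy} at time $j+r$. In \eqref{eq:w2} we summed a geometric series and used $\tau_{j+r}\le\tau_j+r$. Mutual information is at most the divergence from any product distribution, so
\begin{align}
I_Q(\bar X;Y^+|Y^-)\le\log(Cw).\label{eq:aligned}
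\end{align}

Let $\Omega$ specify which bits of the segment are bad, which of the bad bits end a stage, and how many bits of the segment belong to stage $\tau_J+1$. This takes at most $C(1+\beta)\log(w+1)$ bits to describe, so $H_Q(\Omega)\le C\log(w+1)$ by Lemma \ref{Lem:Tilt}. From $(\bar X,\Omega)$ one can parse the segment from left to right, because a regular stage with symbol $x$ has length $l(x)$. So $(\bar X,\Omega)$ determines every $\tX_i$ in the segment. By the chain rule and \eqref{eq:aligned},
\begin{align}
\sum_{i=J+1}^{J+r}I_Q(\tX_i;Y_i|Y^{i-1})\le I_Q(\bar X,\Omega;Y^+|Y^-)\le C\log(w+1).\label{eq:perbit}
\end{align}

Let $\eta_i=\bE_Q[\sigma_i|Y^{i-1}]$. Identity \eqref{eq:balance} holds under $Q$ for $i>J$, so
\begin{align}
\big|\bE_Q[\rho(\tX_i)\sigma_i|Y^{i-1}]\big|\le C\,Q(\text{bit $i$ is bad}\,|\,Y^{i-1}).\label{eq:balanceQ}
\end{align}
By Pinsker's inequality, the expectation on the left differs from $\eta_i\,\bE_Q[\rho(\tX_i)|Y^{i-1}]$ by a quantity whose mean square is at most $C\,I_Q(\tX_i;Y_i|Y^{i-1})$. Since $\rho$ is bounded away from zero,
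\[
\bE_Q\eta_i^2\le C\,I_Q(\tX_i;Y_i|Y^{i-1})+C\,Q(\text{bit $i$ is bad}).
\]
A random sign with mean $\eta$ has entropy at least $1-\eta^2$. Summing over the segment and using \eqref{eq:perbit} and Lemma \ref{Lem:Tilt}, we get
\begin{align}
r-H_Q(Y^+|Y^-)\le C\log(w+1).\label{eq:entQ}
\end{align}

It remains to pass from $Q$ to $Q'$. Let $\gamma=r+\log Q(Y^+|Y^-)\le r$. Its mean under $Q$ is the left side of \eqref{eq:entQ}, and $Q(\gamma<-a)\le2^{-a}$ for $a>0$. Hence $\bE_Q\gamma_+\le C\log(w+1)$. By \eqref{eq:tr1} with $f=\sqrt{\gamma_+}$, the same bound holds under $Q'$. Therefore
\[
r-H_{Q'}(Y^+|Y^-)\le\bE_{Q'}\gamma+d\le C\log(w+1).
\]
By \eqref{eq:true} and the monotonicity of $H(Y^j)$,
\begin{align}
\liminf_{j\to\infty}\frac{H(Y^j)}{j}\ge1-\frac{C\log(w+1)}{w}.\label{eq:full}
\end{align}
Together with \eqref{eq:keybound}, this proves (b).

For the lower bound in (c), fix $w$ and choose $t_0$ with $k(t_0)\ge w$. Regard $X^{t_0}$ as part of Alice's private randomness, and merge the first $t_0+1$ stages into one. This gives a code for $X_{t_0+1},X_{t_0+2},\ldots$ with the same bitstream and the same rates, and it hides all windows of length $w$. Apply (b) and let $w\to\infty$. The matching code is supplied by (a).

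\subsection{Direct}
We now prove (a), for an arbitrary source. Divide time into \emph{frames}. Frame $i$ has $n_i$ stages, ends at stage $t_i$, and is divided into \emph{blocks} of $a_i$ stages. We need $n_i$ to be nondecreasing and
\begin{align}
a_i\to\infty,\qquad n_i/t_i\to0,\qquad a_ik(t_i)/n_i\to0.\label{eq:frames}
\end{align}
To arrange this, let $\epsilon(t)=\sup_{s\ge t}k(2s)/s$, which decreases to zero. Take $n_1=a_1=1$, and for $i\ge2$ take $a_i=\max\{1,\lfloor\epsilon(t_{i-1})^{-1/4}\rfloor\}$ and $n_i=a_i^2k(2t_{i-1})$.

At the end of frame $i$, Alice and Bob derive $b_i=\lfloor(a_iH-a_i^{2/3})_+\rfloor$ bits from each of its blocks. They number the sequences in the type class of the block, starting from zero. If the number of the block is below the largest multiple of $2^{b_i}$ that does not exceed the size of the class, they reduce it modulo $2^{b_i}$. Otherwise they read $b_i$ fresh key bits. The result is exactly uniform given the type. The logarithm of the class size is $a_iH+O(\sqrt{a_i})$ in probability, so the probability of reading fresh bits tends to zero.

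Let $S_i$ be the concatenation of these strings. Its length is $s_i=b_in_i/a_i=n_i(H-o(1))$, and $k(t_i)b_i=o(s_i)$ by \eqref{eq:frames}. By the Gilbert--Varshamov bound, there are binary linear codes of length $s_i$ and dimension $s_i(1-o(1))$ whose nonzero words have weight greater than $k(t_i)b_i$. (The dimension may be zero in early frames.) Let $G_i$ be a generator matrix. It keeps full row rank when any $k(t_i)b_i$ columns are deleted. The \emph{recycled key} is $\tK_i=G_iS_i$, of length $n_i(H-o(1))$.

Alice sends the Huffman word of each symbol, XORed with the next bits of a pad. In frame $1$ the pad is fresh key. In frame $i+1$ it starts with $\tK_i$ and continues with fresh key. Bob knows the pad, so the code is instantaneous and $R=L$.

Frame $i+1$ has at least $n_i$ symbols and $L\ge H$. By the law of large numbers, it uses $n_i(H-o(1))$ recycled bits on average. Hence $\bE m_{t_i}=t_iL-t_{i-1}H+o(t_i)$. Since $t_{i-1}/t_i\to1$, we obtain $R_K=L-H$.

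To prove secrecy, fix $A$ with $|A|\le k(\min A)$. The places at which fresh key is read depend only on the source. We may therefore assume that each block has its own supply of fresh bits for extraction, and that each frame has its own supply for the pad. Let $\Phi_i$ consist of the symbols of frame $i$ and the supplies of its blocks. Let $\calT$ consist of the types of all blocks and the contents of the blocks that meet $A$.

Condition on $\calT$. The $\Phi_i$ are then independent, and the lengths $N_{t_i}$ are fixed. At most $k(t_i)$ blocks of frame $i$ meet $A$, and the other blocks contribute independent fair bits to $S_i$. By the rank property, $\tK_i$ is uniform.

We claim that, still given $\calT$, the string $B_{t_i}$ is uniform and independent of $(\Phi_i,\Phi_{i+1},\ldots)$. This is clear for $i=1$. Suppose it holds for $i$. Since $\tK_i$ is a function of $\Phi_i$, the pair $(B_{t_i},\tK_i)$ is uniform and independent of $(\Phi_{i+1},\Phi_{i+2},\ldots)$. The same is then true of $B_{t_i}$ together with the whole pad of frame $i+1$. XORing this pad with a function of $\Phi_{i+1}$ preserves the property, which proves the claim.

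Let $n\ge\max A$ lie in frame $i$. Both $X_A$ and $N_n$ are functions of $(\calT,\Phi_i)$, and $B_n$ is the prefix of $B_{t_i}$ of length $N_n$. So $B_n$ is uniform given $(X_A,N_n)$, and
\[
P(X_A=v|B_n)=P(X_A=v|N_n)=P(X_A=v|N_n,X_{n+1}^\infty).
\]
The last step is as in \cite{KM15}. Since $N_n=\sum_{t\le n}l(X_t)$, the $\sigma$--fields on the right decrease, and their intersection is trivial by the Hewitt--Savage law. Reverse martingale convergence gives \eqref{eq:hide}. This completes the proof of Theorem \ref{Thm:Windows}.

\medskip
\noindent\textit{Discussion}:
The restriction to $k(t)=o(t)$ is needed. Suppose that the source has unique lengths, that $R=L$, and that $A=\{t+1,\ldots,n\}$ is hidden for every $t$, where $n=\lfloor(1+\alpha)t\rfloor$ and $\alpha>0$. As in the proof of (c), \eqref{eq:full} holds for every $w$. Since $X_A$ is independent of $Y^{\lfloor nL\rfloor}$, we get $H(B_n|X_A)\ge nL-o(n)$. By \eqref{eq:givenkey} and \eqref{eq:keyinfo}, $H(B_n|U,X_A)\le tH+o(n)$ and $I(U;B_n|X_A)\le\bE m_n$. Hence $R_K\ge L-H/(1+\alpha)>L-H$.

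The assumption of unique lengths cannot be dropped. Let $X$ be uniform on $\mathbb{Z}_3$, so that $L=5/3>H$. Alice can draw $w$ uniform ternary symbols from the key, add them periodically to the source, and send the Huffman words of the sums. This hides all windows of length $w$ with $R=L$ and $R_K=0$.

The scheme also shows what the Markov constraint of \cite{KM12} pays for. If the old key is disclosed, Eve can read the old text and compute the recycled key. A one--time pad has no such weakness.

\section{Real--Time Secrecy of Single Symbols}\label{Sec:Single}
We keep the model of Section \ref{Sec:Windows} and return to the criterion of \cite{KM12}. Let $R_K^*$ be the infimum of $R_K$ over the codes with $R=L$ that hide every single stage. We first study $R_K^*$ and then relax the criterion.

\subsection{Exact Secrecy}
\begin{theorem}\label{Thm:Single}
Every source satisfies $R_K^*\le L-H$. Moreover:
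\begin{itemize}
\item[(a)] If the source is binary, then $R_K^*=1-H$.
\item[(b)] If the source has unique lengths, then $R_K^*=0$ if and only if it is dyadic.
\end{itemize}
\end{theorem}

The direct part is Theorem \ref{Thm:Windows}(a) with $k(t)=1$. Both converses use the measures $Q,Q'$ and one further identity. For a function $\phi$ on $\calX$ with $\bE\phi(X)=0$, define
\[
\Psi_j=\sum_{t\le\tau_j+1}2^{\lambda(t-\tau_j-1)}\phi(X_t),\qquad W=\sum_{t\in T}2^{\lambda(t-\tau_J-1)}\phi(X_t).
\]
By \eqref{eq:secrecy} with $w=1$, we have $\bE[2^{\lambda\tau_j}\Psi_j|Y^j]=0$ for every $j$. Also
\begin{align}
2^{\lambda\Delta}\Psi_{J+r}=\Psi_J+W.\label{eq:rec}
\end{align}
Hence every function $f$ of $(Y^-,Y^+)$ satisfies
\begin{align}
\bE_Q[(\Psi_J+W)f]=\bE_P\big[2^{\lambda\tau_{J+r}}\Psi_{J+r}\,f/\zeta_J\big]=0.\label{eq:orth}
\end{align}

\subsubsection{Converse for binary sources}
Here $L=1$. Take $r=1$ and any $\lambda>0$. Since $\Delta\le1$ and $d\ge0$, inequality \eqref{eq:d} gives $d=o(1)$ and $Q'(\Delta=0)=o(1)$. By Pinsker's inequality, $Q(\Delta=0)=o(1)$.

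If bit $J+1$ is bad, it either begins an irregular stage or continues one. In the first case some symbol has no one--bit word, so $\Delta=0$ with probability at least $\min_xP(x)$ given $\calG_J$. The second case has $Q$--probability at most $\frac1M\sum_{j=1}^{M-1}Q_j(\tau_j=\tau_{j-1})\le Q'(\Delta=0)$. So bit $J+1$ is bad with $Q$--probability $o(1)$.

Take $\phi=\rho-1$, which has mean zero. Let $\eta=\bE_Q[\sigma_{J+1}|Y^-]$ and $f=\sigma_{J+1}\operatorname{sign}\eta$. Since $f$ is $\calF_{\tau_J+1}$--measurable, $\bE_Q[Wf]=0$, and \eqref{eq:orth} becomes $\bE_Q[\Psi_Jf]=0$. Also $|\Psi_J-\phi(\tX_{J+1})|\le C/(2^\lambda-1)$. Inequality \eqref{eq:balanceQ} holds for every $r$ and $\lambda$, so
\[
\bE_Q|\eta|=\bE_Qf=\bE_Q[\rho(\tX_{J+1})f]-\bE_Q[\phi(\tX_{J+1})f]\le\frac{C}{2^\lambda-1}+o(1).
\]
Because $d=o(1)$ and $Y^-$ has the same distribution under $Q$ and $Q'$, the same bound holds for the mean absolute value of $\bE_{Q'}[\sigma_{J+1}|Y^-]$. By \eqref{eq:true},
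\[
H(Y^M)/M\ge1-C/(2^\lambda-1)-o(1).
\]
Let $M\to\infty$ and then $\lambda\to\infty$. Now \eqref{eq:keybound} gives $R_K\ge1-H$.

\subsubsection{Converse for non--dyadic sources}
Take
\[
\phi(x)=-\log P(x)-\frac HL\,l(x),\qquad\nu=\bE\phi(X)^2.
\]
This function has mean zero. If $\nu=0$, then $\sum_x2^{-(H/L)l(x)}=1=\sum_x2^{-l(x)}$, which forces $H=L$. So $\nu>0$.

Let $\lambda=1/r$ with $r\ge4\Lambda$, and suppose that $R_K\le1/r$. We derive a contradiction when $r$ exceeds a constant that depends only on the source. The idea is that with so little key, Eve can estimate
\[
W_0=\sum_{t\in T}\phi(X_t)
\]
from the likelihood of the segment, and this violates \eqref{eq:orth}. Her statistic is
\[
g=\min\{r,\,-\log P(Y^+|Y^-)\}-rH/L,\qquad|g|\le r.
\]
Under both $P$ and $Q$, the martingale sums $W_0$ and $W$ have mean zero and norm at most $C\sqrt r$, since the weights in $W$ lie in $[1,2]$.

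\emph{Step 1: $g$ is close to $W_0$.}
Let $\imath=-\log P(Y^+|\calG_J)$. Given $\calG_J$, the segment determines $\Delta$ and the symbols of all stages of $T$ but the last. These symbols form an initial part of the i.i.d.\ sequence $X_{\tau_J+2}^\infty$, which is independent of $\calG_J$. Counting good bits gives
\begin{align}
r-\beta\le\Lambda+\sum_{t\in T}l(X_t)\le\Lambda(\Delta+1).\label{eq:good}
\end{align}
Consequently,
\[
\imath\ge-\sum_{t\in T}\log P(X_t)-C=W_0+\frac HL\sum_{t\in T}l(X_t)-C\ge W_0+\frac{rH}{L}-\beta-C.
\]
On the other hand, under either $P$ or $Q$,
\[
\bE\big[2^{\imath-g-rH/L}\,\big|\,\calG_J\big]\le\sum_{y\in\{0,1\}^r}\max\{2^{-r},P(y|Y^-)\}\le2.
\]
By Lemmas \ref{Lem:Basic} and \ref{Lem:Tilt}, $\bE\beta\le C$ under both measures. The last two displays therefore give $\bE(W_0-g)_+\le C$. Since $\bE W_0=0$,
\begin{align}
\bE|g-W_0|\le\bE g+C\quad\text{under both $P$ and $Q$.}\label{eq:close}
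\end{align}

By \eqref{eq:true} and \eqref{eq:keybound}, $\bE_Pg\le rR_K/L+o(1)\le C$. Since $|g-W_0|\le Cr$, inequality \eqref{eq:close} gives $\|g\|_P\le C\sqrt r$. The variable $g$ has the same distribution under $Q'$ as under $P$. By Lemma \ref{Lem:Tilt}, \eqref{eq:tr1} gives $\|g\|_Q\le C\sqrt r$, and then \eqref{eq:tr2} gives $\bE_Qg\le C$. Using \eqref{eq:close} again, $\bE_Q|g-W_0|\le C$.

Let $f$ and $\bar W_0$ be obtained by clipping $g$ and $W_0$ to $[-r^{2/3},r^{2/3}]$. Then $\|f-\bar W_0\|_Q^2\le2r^{2/3}\,\bE_Q|g-W_0|$, and $\|\bar W_0-W_0\|_Q\le C$ by the Azuma--Hoeffding bound. Thus
\begin{align}
\|f-W_0\|_Q\le Cr^{1/3}.\label{eq:est}
\end{align}

\emph{Step 2: $\Psi_J$ is of order $\sqrt r$.}
We always have $|\Psi_j|\le Cr$. If $\beta\le r/2$, then \eqref{eq:good} gives $\Delta\ge r/(4\Lambda)$. Also $Q(\beta>r/2)\le C/r$. With $\kappa=2^{-1/(4\Lambda)}<1$, it follows from \eqref{eq:rec} that
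\[
\|\Psi_{J+r}\|_Q\le\kappa\|\Psi_J\|_Q+Cr\,Q(\beta>r/2)^{1/2}+\|W\|_Q\le\kappa\|\Psi_J\|_Q+C\sqrt r.
\]
The quantities $\|\Psi_J\|_Q^2$ and $\|\Psi_{J+r}\|_{Q'}^2$ are the averages of $\bE_{Q_{ir}}\Psi_{ir}^2$ over $0\le i<M$ and over $1\le i\le M$, respectively. So they differ by $o(1)$. By \eqref{eq:tr1},
\[
\|\Psi_J\|_Q\le\|\Psi_{J+r}\|_Q+C\sqrt r\le\kappa\|\Psi_J\|_Q+C\sqrt r.
\]
Hence $\|\Psi_J\|_Q\le C\sqrt r$.

\emph{Step 3: the contradiction.}
Since $\Psi_J$ is $\calF_{\tau_J+1}$--measurable, $\bE_Q[\Psi_JW_0]=0$. By orthogonality of martingale increments and \eqref{eq:good},
\[
\bE_Q[WW_0]\ge\nu\,\bE_Q\Delta\ge\nu r/\Lambda-C.
\]
Combining \eqref{eq:orth}, \eqref{eq:est} and Step 2,
\[
0=\bE_Q[(\Psi_J+W)f]\ge\bE_Q[WW_0]-\|\Psi_J+W\|_Q\,\|f-W_0\|_Q\ge\frac{\nu r}{\Lambda}-Cr^{5/6}.
\]
This is false for some $r=r_0$ that depends only on the source. Hence $R_K^*\ge1/r_0$, and Theorem \ref{Thm:Single} is proved.

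\subsection{Approximate Secrecy}
We now allow Eve's limiting posterior to differ slightly from the prior. The key rate then vanishes, both for single symbols and for sets of any fixed size.

\begin{theorem}\label{Thm:Approx}
For every source, every integer $w\ge1$ and every $\epsilon>0$, there is a code with $R=L$ and $m_n=O(\log n)$ such that, for every set $A$ with $|A|\le w$ and every $v$,
\[
\limsup_{n\to\infty}\bE\big|P(X_A=v|B_n)-P(X_A=v)\big|\le\epsilon.
\]
\end{theorem}
\begin{proof}
The code uses the classical device of nulls, or chaff \cite{Rivest}. At stage $2^i$, for $i\ge0$, Alice reads $b$ key bits as an integer $D_i$. Before the word of the true symbol, she sends the Huffman words of $D_i$ privately drawn symbols with distribution $P$. Nothing is encrypted. The claims about $R$ and $m_n$ are immediate.

The stream is the Huffman encoding of an i.i.d.\ sequence $\hat X_1,\hat X_2,\ldots$ that is independent of the $D_i$. Put $\Sigma_n=\sum_{2^i\le n}D_i$. Then $X_t=\hat X_{t+\Sigma_t}$, and $B_n$ carries the same information as $(\Sigma_n,\hat X^{n+\Sigma_n})$. By the Hewitt--Savage argument used above, the conditional distribution of finitely many $D_i$ given $\Sigma_n$ converges a.s.\ to their prior. Hence
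\[
P(X_A=v|B_n)\to P(X_A=v|\hat X^\infty)\quad\text{a.s.}
\]

Fix $D_1,D_2,\ldots$ and average the indicator of $\{X_A=v\}$ over $D_0$. This is an average of $2^b$ indicators, each with mean $P(X_A=v)$, which test translates of one set of at most $w$ positions of $\hat X^\infty$. Each translate meets at most $w^2$ translates, so the variance of the average is at most $w^22^{-b}$. Averaging over $D_1,D_2,\ldots$ shows that the limit in the theorem is at most $w2^{-b/2}$. Choose $b\ge2\log(w/\epsilon)$.
\end{proof}

\noindent\textit{Discussion}:
For a biased binary source sent at one bit per symbol, Theorems \ref{Thm:Single} and \ref{Thm:Approx} determine the least key rate at every tolerance. It is zero for every $\epsilon>0$, and it is $1-H$ under the criterion of \cite{KM12}. For non--dyadic sources with unique lengths on three or more letters, we have shown only that $0<R_K^*\le L-H$. By Theorem \ref{Thm:Windows}, any saving over $L-H$ is at most $C\log(w+1)/w$ once windows of length $w$ must be hidden.

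\end{document}
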